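# The Computational Cost of Responses Missing at Random in a Gaussian Extended Single-Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the extended single-index model with a fixed link and standard normal covariates of growing dimension $d$. Responses are missing at random, with an unknown response probability bounded below by $\pi_0>0$. We identify an exponent $\kappa$, depending on $\pi_0$, that governs the cost of computing the index. Suppose that the mean function is nonconstant with bounded continuous second derivative and that the variance is bounded. Then a polynomial-time estimator attains the rate $\sqrt{d/n}$ from $d^{\max(1,\kappa/2)}$ observations, up to logarithms, uniformly over missing mechanisms. Statistical query algorithms require $d^{\kappa/2-o(1)}$ observations, although a nearly linear sample suffices for exhaustive search. For binary responses and complete data, $\kappa=1$ on an open dense set of links in the uniform topology. For any $\pi_0<1$, by contrast, $\kappa$ exceeds any prescribed number on an open dense set, and the lower bound survives an accurate pilot estimator.

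**Key words:** Missing at random; Single-index models; Generative exponent; Statistical queries.

## 1 Introduction

Single-index models are used to avoid smoothing in many dimensions. The extended single-index model of Cui, Härdle and Zhu (2011) specifies

$$E(Y|X)=\mu\{g(\beta^\top X)\},\qquad \mathrm{Var}(Y|X)=\sigma^2V\{g(\beta^\top X)\},\tag{1.1}$$

with known $\mu$ and $V$, unknown $g$, and an unknown unit vector $\beta\in\mathbb R^d$. We write $m=\mu\circ g$ and also call $m$ the link.

Wang, Zhang and Härdle (2016) treated (1.1) when $Y$ is missing at random (MAR). Thus $Y$ is seen only if $\delta=1$, and $P(\delta=1|X,Y)=\pi(X)$. Their theory is for fixed $d$ and asks only that $\pi$ be positive. Computation for large $d$ is one of their main motivations, and their simulations use normal covariates with $d=50$ and $n$ as small as 100. Their method refines the pilot estimator of Ding and Wang (2011) by one-dimensional smoothing.

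A MAR mechanism can be ignored in likelihood inference. We ask whether it can also be ignored in computation. How large a sample does a fast algorithm need when $\pi\ge\pi_0$ is otherwise unknown, and does a good pilot remove the difficulty? We answer these questions for $X\sim N(0,I_d)$ and a link that stays fixed as $d$ grows.

With complete data, Damian et al. (2024) showed that the relevant sample size is $d^{\max(1,k/2)}$, where $k$ is the *generative exponent*. Large exponents are exceptional there, and a random shift of the covariates removes them (Cornacchia et al., 2025). Damian, Lee and Bruna (2025) obtained the sharp exponent for labels that depend on a fixed number of linear combinations of $X$. That result does not cover an unrestricted $\pi$, which may involve all coordinates and change with $d$. Diakonikolas et al. (2025) allow adversarial label noise and give prediction guarantees from $d^{O(k)}$ observations, where $k$ is a moment-matching order, together with a lower bound. Their upper bound does not identify the exponent. For missing data, Verchand et al. (2026) and Diakonikolas, Kane and Pittas (2026) found computational gaps in Gaussian mean estimation, but under *nonignorable* mechanisms.

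We make two contributions. First, for smooth links we obtain the exact exponent for the whole class of mechanisms with $\pi\ge\pi_0$. It is attained at the rate $\sqrt{d/n}$ by an estimator that uses no model for $\pi$, and it is optimal in the statistical query sense. Second, for binary responses we show that an arbitrarily small missing fraction makes large exponents generic, and that the obstruction can occur arbitrarily close to the true index.

Conditional Hermite moments and the unfolded statistic in Step 1 below come from Damian, Lee and Bruna (2025). Repeatedly enlarging a candidate subspace also follows Diakonikolas et al. (2025). Theorem 3.2 is a version of the hidden-direction lower bounds in those two papers, and we include a short proof. Step 3 uses differencing, as in Yatchew (1997).

Section 2 defines the estimator and Section 3 states the results. Section 4 gives examples. Conditions and proofs are in Section 5.

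## 2 Three-Step Estimation

Put $W=Y$ if $\delta=1$ and $W=*$ otherwise. Let $\mathcal W=\mathbb R\cup\{*\}$, with $*$ an isolated point. We use the sign-invariant loss
$$L(b,\beta)=\{1-(b^\top\beta)^2\}^{1/2}.$$

Let $h_k$ be the orthonormal Hermite polynomials and let $D=d-1$. For $u\in\mathbb R^D$, let $H_k(u)$ be the symmetric tensor with $\langle H_k(u),v^{\otimes k}\rangle=h_k(v^\top u)$ for unit $v$. We view it as a $D\times D^{k-1}$ matrix. Fix a sequence $\psi_1,\psi_2,\ldots$ of piecewise linear functions that is dense in the unit ball of $C_0(\mathbb R\times\mathcal W)$. Given a unit vector $b$, write $Z_i=b^\top X_i$ and let $U_i$ be the projection of $X_i$ on $b^\perp\cong\mathbb R^D$.

The estimator has three fixed integer parameters $K,J,M$. Split the sample into four equal parts.

**Step 1: Build a list of directions.** Divide the first part into $2J$ equal batches. Start from the list $\{e_1\}$ and perform $J$ rounds, each with two new batches. In a round, do the following for every $b$ listed at its start, every $k\le K$ and every $j\le J$.

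- Compute the two batch averages $\hat A_1,\hat A_2$ of $\psi_j(Z_i,W_i)H_k(U_i)$.
- Let $\mathcal E$ be the span of $b$ and the $\min(J,D)$ leading eigenvectors of $\hat\Sigma=(\hat A_1\hat A_2^\top+\hat A_2\hat A_1^\top)/2$.
- Add to the list a $1/J$-net of the unit sphere of $\mathcal E$, with at most $(3J)^{J+1}$ points.

The length of the final list is bounded in terms of $K$ and $J$.

**Step 2: Select a pilot.** Let $\mathcal F_J$ be the finite set of functions that vanish outside $[-J,J)$, are constant on each $[l/J,(l+1)/J)$, and take values in $J^{-1}\mathbb Z\cap[-J,J]$. Let $[Y]_J$ denote $Y$ clipped to $[-J,J]$. On the second part, minimize
$$\sum_i\delta_i\{[Y_i]_J-f(b^\top X_i)\}^2$$
over listed $b$ and $f\in\mathcal F_J$. Call the minimizing direction $\tilde\beta$.

**Step 3: Refine the pilot.** Let $I_l=[l/M,(l+1)/M)$. On the third part, let $\bar Y_l$ be the mean observed response with $\tilde\beta^\top X_i\in I_l$, or zero if there is none. Choose $|l|\le M^2$ to maximize $|\bar Y_{l+2}-\bar Y_l|$. Put $I=I_l$ and $s=\mathrm{sign}(\bar Y_{l+2}-\bar Y_l)$.

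Let $b_0=\tilde\beta$ and $R=\lceil J\log n\rceil$. For $r=1,\ldots,R$, take a new batch of size $N_r=\lfloor n/\{8(R-r+1)^2\}\rfloor$ from the fourth part. With $b=b_{r-1}$, sort its respondents having $Z_i\in I$ by $Z_i$. Form as many disjoint consecutive pairs $(i,j)$ as possible, say $\nu$. Set
$$\Delta_r=\frac s\nu\sum_{(i,j)}(Y_i-Y_j)(U_i-U_j),\qquad b_r=\frac{b+M^{-2}\Delta_r}{\|b+M^{-2}\Delta_r\|},$$
with $\Delta_r=0$ if $\nu=0$. The estimator is $\hat\beta=b_R$.

For fixed $K,J,M$, the number of operations is polynomial in $n$ and $d$. For comparison, let $\hat\beta_{\rm ex}$ be the exhaustive version, whose list is a $1/J$-net of the whole sphere with at most $(3J)^d$ points.

## 3 Asymptotic theory

The law of $Y$ given $X$ is assumed to lie in a convex set $\mathcal Q_{\beta^\top X}$ of laws satisfying (1.1). This set may be a single Bernoulli or normal law, or it may leave the error distribution unspecified; see condition (b) in Section 5.1. MAR with $\pi\ge\pi_0$ then means that the law of $W$ given $X$ lies in $\mathcal C_{\beta^\top X}$, where
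$$\mathcal C_t=\{pq+(1-p)1_*:\ p\in[\pi_0,1],\ q\in\mathcal Q_t\}$$
and $1_*$ is the point mass at $*$.

For $|\rho|<1$ put $\tau=(1-\rho^2)^{1/2}$. Let $\mathcal A_\rho$ be the set of laws of $(Z,G,W)$ such that $Z,G$ are independent $N(0,1)$ variables and the law of $W$ given $(Z,G)$ lies almost surely in $\mathcal C_T$, where $T=\rho Z+\tau G$. One may think of $Z$ as the current estimate of the index and of $G$ as the part still to be found.

The *order* of such a law is the least $k\ge1$ for which $E\{h_k(G)|Z,W\}$ is not almost surely zero, or $\infty$ if there is none. Define
$$\kappa=\sup\{\text{order of }P:\ P\in\mathcal A_\rho,\ |\rho|<1\}.\tag{3.1}$$
This number does not depend on $d$ and is nonincreasing in $\pi_0$.

**Theorem 3.1** *Suppose that conditions (a)–(c) hold (normal covariates, $\pi\ge\pi_0$, bounded variance, and a fixed nonconstant smooth link). Then $\kappa<\infty$. Let $K\ge\max(2,\kappa)$, take $M$ sufficiently large, and then take $J$ sufficiently large. If $n\to\infty$ and $d^{K/2}(\log n)^{K+3}/n\to0$, then*
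$$L(\hat\beta,\beta)=O_P(\sqrt{d/n}),$$
*uniformly over $\beta$, $\pi$ and the permitted laws of $Y$ given $X$. The same conclusion holds for $\hat\beta_{\rm ex}$ provided only that $d(\log n)^3/n\to0$.*

For the converse we use the model of Feldman et al. (2017). A *statistical query algorithm with sample size $n$* adaptively submits functions $\varphi(X,W)\in[0,1]$. For each it receives some number within $\max[1/n,\{q(1-q)/n\}^{1/2}]$ of $q=E\varphi$.

Fix a law in $\mathcal A_\rho$ and write $X=(Z,U)\in\mathbb R\times\mathbb R^D$. For a unit vector $v\in\mathbb R^D$, let $P_v$ generate $W$ from that law with $G=v^\top U$. Then $P_v$ belongs to our model, with index $\beta_v=(\rho,\tau v)$. Let $P_0$ have the same law of $(Z,W)$, with $U$ standard normal and independent of $(Z,W)$.

**Theorem 3.2** *Suppose that (a) and (b) hold and that the chosen law has order at least $k$; such a law exists for every integer $k\le\kappa$. Let $0<\gamma<1/2$, $c=\gamma/(2k)$ and $n\le d^{k/2-\gamma}$. Let $v$ be uniform on the sphere and let $d\to\infty$.*

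*(i) For every statistical query algorithm with sample size $n$ and at most $\exp(d^c/2)$ queries, there are valid answers for which its output $b$ satisfies $L(b,\beta_v)\ge\tau-o_P(1)$. The algorithm may be given the law of $(Z,G,W)$ and the pilot $e_1$, for which $L(e_1,\beta_v)=\tau$.*

*(ii) Let $\Phi$ be a polynomial of degree at most $d^c$ in $U_1,\ldots,U_n$, whose coefficients are square-integrable functions of $(Z_i,W_i)_{i\le n}$. Uniformly in $\Phi$,*
$$|E_vE_{P_v^n}\Phi-E_{P_0^n}\Phi|^2\le o(1)\,\mathrm{Var}_{P_0^n}\Phi.$$

**Remark 3.1** No method is uniformly consistent when $n\le d/2$. Take $\pi\equiv1$, a uniform $\beta$, and a response law depending only on $\beta^\top X$. The part of $\beta$ orthogonal to $X_1,\ldots,X_n$ has squared length at least $1/2-o_P(1)$, and its direction is uniform given the data. Thus the exponent is $\max(1,\kappa/2)$. For $\kappa>2$, its necessity is established for the algorithms in Theorem 3.2, and not for all polynomial-time algorithms.

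The next result evaluates $\kappa$. Put $\lambda=(1-\pi_0)/(1+\pi_0)$.

**Theorem 3.3** *(i) Under (a)–(c), if $\pi_0=1$, then every law in $\mathcal A_\rho$ with $\rho\ne0$ has order one. If also each $\mathcal Q_t$ is a single law, then $\kappa$ is the generative exponent, that is, the least $k\ge1$ with $E\{h_k(\beta^\top X)|Y\}\ne0$.*

*(ii) Under (a)–(c), if $\mathbb R$ is a union of $j$ intervals on each of which $m$ is strictly monotone, then $\kappa\le j$ for every $\pi_0$.*

*(iii) Let $Y$ be binary and $m$ continuous. Then $\mathcal A_\rho$ contains a law of order greater than $K$ if and only if*
$$|EF|\le\lambda E|F|,\qquad F=Q_1(G)+m(\rho z+\tau G)Q_2(G),\tag{3.2}$$
*for every $z\in\mathbb R$ and all $Q_1,Q_2\in\mathrm{span}(h_1,\ldots,h_K)$.*

Part (i) says that with complete data any informative pilot makes the problem easy. This fails once $\pi_0<1$. Let $\mathcal M$ be the set of uniformly continuous $m$ with $0<\inf m\le\sup m<1$, equipped with the supremum norm.

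**Theorem 3.4** *Let $Y$ be binary, with link $m\in\mathcal M$.*

*(i) If $\pi_0=1$, then $\kappa=1$ on the open dense set $\{m:E\,Gm(G)\ne0\}$.*

*(ii) Let $\pi_0<1$, $K\ge1$ and $\rho_0<1$. For an open dense set of links, some $\mathcal A_\rho$ with $\rho>\rho_0$ contains a law of order greater than $K$. For a nonempty open set of links, $\mathcal A_0$ contains such a law.*

**Corollary 3.5** *Let $Y$ be binary and $X$ standard normal. Fix $\pi_0<1$, $K\ge1$ and $\rho_0<1$. The links satisfying (c) and all three statements below are dense in $\mathcal M$.*

1. *With complete data, the direction of $\sum_iY_iX_i$ has loss $O_P(\sqrt{d/n})$.*
2. *Under MAR with $\pi\ge\pi_0$, $\hat\beta_{\rm ex}$ has this rate when $d(\log n)^3/n\to0$.*
3. *Under MAR with $\pi\ge\pi_0$, no statistical query algorithm with $n\le d^K$ and polynomially many queries is uniformly consistent, even when given a pilot $b$ with $b^\top\beta>\rho_0$.*

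*Moreover, a residual set of links in $\mathcal M$ has $\kappa=1$ at $\pi_0=1$ and $\kappa=\infty$ at every $\pi_0<1$.*

**Remark 3.2** The cost comes from not knowing $\pi$. If responses are missing by design, retaining each respondent with probability $\pi_0/\pi(X)$ yields a complete sample with normal covariates.

**Remark 3.3** The least favourable $\pi$ depends on two linear combinations of $X$ whose span contains the index; we do not claim hardness for linear logistic mechanisms. The error floor $\tau$ in Corollary 3.5 is fixed as $d$ grows, but it depends on the link and may be small. The required size of $J$ comes from compactness and is not explicit, so Theorem 3.1 is a feasibility result and gives no tuning rule.

## 4 Examples

We apply the theory to links used by Wang, Zhang and Härdle (2016), here with centred covariates. For a law in $\mathcal A_\rho$, write $p=E(\delta|Z,G)$. If the order exceeds $k$, multiplying $E\{h_l(G)|Z,W\}=0$ by $\delta$ and by $\delta Y$ gives
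$$E\{p\,h_l(G)|Z\}=E\{p\,m(T)h_l(G)|Z\}=0,\qquad 1\le l\le k.\tag{4.1}$$
For binary $Y$ the converse also holds, since $W$ has only three values.

**Example 1.** Let $m(t)=t^2$, with bounded variance. Theorem 3.3(ii) gives $\kappa\le2$. A nearly linear sample therefore suffices for every $\pi_0>0$.

**Example 2.** Let $m(t)=\exp(\sin t)$, with normal errors of constant variance. Again $\kappa\le2$ for every $\pi_0$. Suppose that some law had order above two. Normal convolution is injective on finite signed measures, so
$$E\{p\,(G^2-1)1(\sin T>\sin1.2)\,|\,Z\}=0.$$
The event in this display implies $|T|>1.2$, and hence $|G|>1$ when $|Z|<0.1$. This is a contradiction.

**Example 3.** Keep $g(t)=\sin t$, but let $Y$ be binary and $\mu$ logistic. Then $m=(1+f)/2$, where $f(t)=\tanh(\tfrac12\sin t)$ is odd. We have $Gf(G)\ge0$ on $|G|\le\pi$. The region $1\le|G|\le2$ contributes more than $0.1$ to $E\,Gf(G)$, and the region $|G|>\pi$ contributes at least $-0.003$. Hence $\kappa=1$ with complete data.

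Now take $\rho=0$ and an even function $p(G)$. By parity, (4.1) with $k=2$ reduces to $E\{p(G)\chi(G)\}=0$, where $\chi(x)=(x^2-1,xf(x))$. The origin is interior to the triangle with vertices $\chi(0),\chi(\pi/2),\chi(3\pi/2)$. We can therefore solve the equation by adding to the constant 1 positive multiples of the indicators of small symmetric neighbourhoods of $0,\pm\pi/2,\pm3\pi/2$, and then rescaling. Thus $\kappa\ge3$ for all sufficiently small $\pi_0$. For such $\pi_0$, the algorithms of Theorem 3.2(i) need $d^{3/2-o(1)}$ observations to obtain any correlation with $\beta$.

## 5 Technical Assumptions and Proofs

### 5.1 Technical Assumptions

(a) The observations are i.i.d., $X\sim N(0,I_d)$ with $d\ge2$, and MAR holds. The function $\pi$ is measurable with values in $[\pi_0,1]$, where $\pi_0\in(0,1]$ is fixed.

(b) The function $m$ is continuous. Each $\mathcal Q_t$ is a nonempty convex set of laws on $\mathbb R$ with mean $m(t)$ and variance $\sigma^2V\{g(t)\}$, and this variance is bounded in $t$. The set $\{(t,q):q\in\mathcal Q_t\}$ is closed under weak convergence. The family $(\mathcal Q_t)$ does not depend on $n$ or $d$.

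(c) The function $m$ is nonconstant and has a bounded continuous second derivative.

When the mean is continuous and the variance is bounded and continuous, (b) covers Bernoulli and normal responses. It also covers the class of all laws with the two prescribed moments and fourth central moment at most a fixed, sufficiently large constant.

### 5.2 Proofs of Theorems

Constants do not depend on $n,d,\beta,\pi$ or the particular conditional law of $Y$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. We begin with four lemmas.

**Lemma 1.** *Assume (a) and (b). If $\beta=\rho b+\tau v$ with $b,v$ orthonormal, then the law of $(b^\top X,v^\top X,W)$ lies in $\mathcal A_\rho$. For $\rho_1<1$, the set $\{(\rho,P):|\rho|\le\rho_1,\ P\in\mathcal A_\rho\}$ is weakly compact.*

**Proof** Each $\mathcal C_t$ is convex. By (b) and tightness, the graph of $t\mapsto\mathcal C_t$ is compact over compact sets of $t$. Hence, for $\varphi\in C_0(\mathcal W)$, the function $\bar\varphi(t)=\max_{q\in\mathcal C_t}\int\varphi\,dq$ is bounded and upper semicontinuous.

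By the separation theorem, $q\in\mathcal C_t$ if and only if $\int\varphi\,dq\le\bar\varphi(t)$ for all $\varphi$ in a countable dense set. So a law with standard normal $(Z,G)$ lies in $\mathcal A_\rho$ if and only if
$$E[f(Z,G)\{\varphi(W)-\bar\varphi(\rho Z+\tau G)\}]\le0\tag{5.1}$$
for these $\varphi$ and all bounded continuous $f\ge0$.

Conditioning on $X$ proves the first claim. The integrand in (5.1) is bounded and lower semicontinuous in $(\rho,Z,G,W)$, so (5.1) passes to weak limits. Finally, the laws are tight, because for bounded $(Z,G)$ the conditional laws of $W$ lie in a compact set. ∎

**Lemma 2.** *Under (a)–(c), $\kappa<\infty$. For each $\varepsilon\in(0,1)$ there are $c_1\in(0,1)$ and $J_1$ such that every law in every $\mathcal A_\rho$ with $\tau\ge\varepsilon$ satisfies*
$$|E\,\psi_j(Z,W)h_k(G)|\ge c_1\quad\text{for some }j\le J_1,\ 1\le k\le\kappa.$$

**Proof** Each map $P\mapsto E_P\psi_jh_k$ is weakly continuous on these laws, since the law of $G$ is fixed. Suppose that the orders of some laws in $\mathcal A_{\rho_i}$ tend to infinity. We may assume that $\rho_i\to\rho$.

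If $|\rho|<1$, Lemma 1 gives a limit law of infinite order, and (4.1) holds for all $l$. By completeness of the Hermite polynomials, neither $p$ nor $p\,m(T)$ depends on $G$. Then $m$ is constant, contrary to (c).

If $|\rho|=1$, choose $z_0$ with $m'(\rho z_0)\ne0$. By (4.1), for large $i$ and almost every $z$,
$$E[p\,G\{m(\rho_iz+\tau_iG)-m(\rho_iz)\}\,|\,Z=z]=0.$$
By Taylor's formula, the left side has absolute value at least $\pi_0\tau_i|m'(\rho_iz)|-C\tau_i^2$. This is positive for $z$ near $z_0$ and large $i$, a contradiction. Hence $\kappa<\infty$.

Every law now has $E\psi_jh_k\ne0$ for some $j$ and some $k\le\kappa$. The open sets $\{|E\psi_jh_k|>1/l\}$, $l\ge2$, therefore cover the compact set of Lemma 1. A finite subcover supplies $c_1$ and $J_1$. ∎

**Lemma 3.** *Let $U\sim N(0,I_D)$, and let $S$ be a random variable with $|S|\le1$ and arbitrary dependence on $U$. Put $A=E\,SH_k(U)$, and let $\hat A_1,\hat A_2$ be the corresponding averages from two independent samples of size $N\ge3$. If $K\ge\max(2,k)$ and $\xi=D^{K/2}/N\le1$, then $\|A\|_F\le1$ and*
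$$E\|\hat A_1\hat A_2^\top-AA^\top\|^2\le C_K(\log N)^{K+3}\xi.$$

**Proof** Write $H=H_k(U)$, $\ell=\log N$ and $E_i=\hat A_i-A$. Hermite orthogonality gives $E\langle H,B\rangle^2\le\|B\|_F^2$ for every tensor $B$. Hence $\|A\|_F\le1$. Applying the same inequality entry by entry, for any fixed matrix $B$ with $D^{k-1}$ columns,
$$\|E\,HB^\top BH^\top\|\le\|B\|_F^2,\quad \|E\,BH^\top HB^\top\|\le D\|B\|^2,\quad E\|HB^\top\|_F^2\le D\|B\|_F^2.\tag{5.2}$$

Gaussian hypercontractivity states that $\|f\|_{2q}^2\le(2q-1)^k\|f\|_2^2$ for polynomials of degree $k$ and $q\ge1$. Taking $q=\ell$ and using Minkowski's inequality, we get
$$E\max_{i\le N}\|H_k(U_i)B^\top\|_F^2\le C\ell^kD\|B\|_F^2.$$

Next we use Theorem I of Tropp (2016). For a sum $\Xi$ of independent centred $d_1\times d_2$ matrices $\Xi_i$, with $C_*=4\{1+2\lceil\log(d_1+d_2)\rceil\}$, it gives
$$E\|\Xi\|^2\le2C_*\max(\|E\Xi\Xi^\top\|,\|E\Xi^\top\Xi\|)+2C_*^2E\max_i\|\Xi_i\|^2.$$
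If $B$ has at most $D^k$ rows, then $C_*\le C\ell$ here, and so
$$E\|E_iB^\top\|^2\le C\ell\,\frac{\|B\|_F^2+D\|B\|^2}{N}+C\ell^{k+2}\frac{D\|B\|_F^2}{N^2}.\tag{5.3}$$
Taking $B$ to be the identity gives
$$E\|\hat A_2\|^2\le C\{1+\ell(D^{k-1}+D)/N+\ell^{k+2}D^k/N^2\}.$$
Also $E\|\hat A_2\|_F^2\le1+D^k/N$.

Now apply (5.3) to $E_1$, conditionally on $B=\hat A_2$. Since $D/N\le\xi$ and $D^k/N^2\le\xi^2$, we obtain $E\|E_1\hat A_2^\top\|^2\le C\ell^{k+3}\xi$. By (5.2), $E\|AE_2^\top\|_F^2\le D/N\le\xi$. The identity $\hat A_1\hat A_2^\top-AA^\top=E_1\hat A_2^\top+AE_2^\top$ finishes the proof. ∎

**Lemma 4.** *Under the conditions of Theorem 3.1, for each $\varepsilon_1>0$ and all sufficiently large $J$, $P\{L(\tilde\beta,\beta)\le\varepsilon_1\}\to1$ uniformly. This holds for both versions of the list.*

**Proof** Fix $\varepsilon\in(0,1)$, take $c_1,J_1$ from Lemma 2, and let $J\ge\max\{J_1,16/(\varepsilon c_1)^2\}$. Step 1 computes a bounded number of matrices, each from data independent of its direction $b$. By Lemma 3, with probability tending to one they all satisfy $\|\hat\Sigma-AA^\top\|\le c_1^2/8$.

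Suppose that a listed $b$ has $\beta=\rho b+\tau v$ with $\tau\ge\varepsilon$. By Lemmas 1 and 2, some pair $(j,k)$ used in Step 1 has
$$v^\top AA^\top v\ge\langle A,v^{\otimes k}\rangle^2\ge c_1^2.$$
The mechanism may create other large eigenvalues, but only a few, because $\mathrm{tr}\,AA^\top\le1$. In particular, the largest eigenvalue of $\hat\Sigma$ is at most 2, and those after the $J$th are at most $1/J+c_1^2/8\le c_1^2/4$. If $\Pi$ projects on the selected eigenvectors, then
$$7c_1^2/8\le v^\top\hat\Sigma v\le2\|\Pi v\|^2+c_1^2/4.$$
So the projection of $\beta$ on $\mathcal E$ has squared length at least $\rho^2+\varepsilon^2c_1^2/4$. Passing to the net loses at most $2/J$. The largest value of $(b^\top\beta)^2$ on the list therefore increases by at least $\varepsilon^2c_1^2/8$ per round until some $b$ has $L(b,\beta)\le\varepsilon$. This happens within $J$ rounds. The exhaustive list also contains such a $b$.

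Turn to Step 2. By Hoeffding's inequality and a union bound, the averaged criterion converges uniformly to its expectation. For the exhaustive list this uses $d/n\to0$. By MAR, the expectation equals a term free of $(b,f)$ plus
$$E[\pi(X)\{\bar m(X)-f(b^\top X)\}^2],\qquad\bar m(X)=E([Y]_J|X).$$
Conditions (b) and (c) give three bounds:

- $\|\bar m-m(\beta^\top X)\|_2\le\|E(Y^2|X)\|_2/J\le C/J$.
- If $L(b,\beta)\le\varepsilon$, then $\|m(\beta^\top X)-m(\pm b^\top X)\|_2\le C\varepsilon$ for one choice of sign.
- The Gaussian $L^2$ distance from $m(\pm\,\cdot)$ to $\mathcal F_J$ tends to zero as $J\to\infty$.

Since $\pi\ge\pi_0$, the selected pair $(\tilde\beta,\tilde f)$ satisfies
$$\|m(\beta^\top X)-\tilde f(\tilde\beta^\top X)\|_2\le C\varepsilon+r_J+o_P(1),$$
where $r_J\to0$ and $C$ is free of $J$ and $\varepsilon$.

Let $m_k=E\,m(G)h_k(G)$. For any $f$, and any $b$ with $b^\top\beta=\rho$,
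$$\|m(\beta^\top X)-f(b^\top X)\|_2^2\ge\sum_{k\ge1}m_k^2(1-\rho^{2k})\ge L(b,\beta)^2\,\mathrm{Var}\,m(G).$$
Taking $\varepsilon$ small and then $J$ large proves the lemma. ∎

**Proof of Theorem 3.1** It remains to analyse Step 3. We choose $M$, then small numbers $\tau_0$ and $\varepsilon_1\le\tau_0$, and finally $J$. Condition on a pilot with $L(\tilde\beta,\beta)\le\varepsilon_1$. Replacing $(\beta,m)$ by $(-\beta,m(-\,\cdot))$ if necessary, assume that $\tilde\beta^\top\beta>0$.

*The interval.* Choose $t_*$ with $|m'(t_*)|=2a>0$. By the intermediate value theorem, the population mean of the observed responses in bin $l$ is within $C_M\varepsilon_1$ of $m(t_l)$ for some $t_l$ in the closure of $I_l$. If $\varepsilon_1$ is small, then with probability tending to one $|\bar Y_l-m(t_l)|\le M^{-2}$ in all the bins used.

We have $1/M\le t_{l+2}-t_l\le3/M$. Comparison with the bin containing $t_*$ shows that the selected $l$ satisfies
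$$s\{m(t_{l+2})-m(t_l)\}\ge(2a-C/M)/M,$$
with $C$ free of $M$. For large $M$, the mean value theorem and (c) give
$$a/2\le s\,m'(t)\le\pi_0M^2/4,\qquad t\in I.\tag{5.4}$$
The upper bound holds because $|m'|\le C(1+M)$ on $I$. From now on constants may depend on $M$.

*One iteration.* Let $\beta=\rho b+\tau v$ with $\rho>0$ and $\tau\le\tau_0$. Condition on all $(Z_i,\delta_i)$ in the new batch. The respondents remain independent. Each of their $U_i$ has a density between $\pi_0$ and $1/\pi_0$ relative to the standard normal law on $b^\perp$. For each pair, the eigenvalues of $E(U_i-U_j)(U_i-U_j)^\top$ on $b^\perp$ therefore lie in $[2\pi_0,4/\pi_0]$.

Put $\epsilon_i=Y_i-m(\beta^\top X_i)$. By MAR, it has mean zero given the covariates and indicators. Since $1-\rho\le\tau^2$, Taylor's formula gives
$$Y_i-Y_j=\tau m'(Z_i)v^\top(U_i-U_j)+e_{ij}+\epsilon_i-\epsilon_j,\qquad\|e_{ij}\|_2\le C(\tau^2+|Z_i-Z_j|).$$
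Applying the Cauchy–Schwarz inequality in each direction gives $\|E\,e_{ij}(U_i-U_j)\|\le C\|e_{ij}\|_2$. The gaps $|Z_i-Z_j|$ sum to at most one. Hence, conditionally,
$$\|E\Delta_r-\tau\Gamma v\|\le C(\tau^2+1/\nu),\qquad E\|\Delta_r-E\Delta_r\|^2\le Cd/\nu.$$
Here $\Gamma$ is symmetric, and by (5.4) its eigenvalues on $b^\perp$ lie in $[a\pi_0,M^2]$.

Put $\theta=1-a\pi_0/(2M^2)$. If $\tau_0$ is small, then
$$L(b_r,\beta)\le\|\beta-\rho(b+M^{-2}\Delta_r)\|=\|\tau v-\rho M^{-2}\Delta_r\|\le\theta\tau+\xi_r,\tag{5.5}$$
where $\xi_r=C/\nu+\|\Delta_r-E\Delta_r\|$. If the right side is below one, then also $b_r^\top\beta>0$. By Chebyshev's inequality, $P(\nu<c_2N_r)\le C/N_r$ for some $c_2>0$. Redefine $\xi_r=1$ on that event. Then $E\xi_r^2\le Cd/N_r$.

*All iterations.* After the first $r$ with $\xi_r>(1-\theta)\tau_0$, set all later $\xi$'s to zero. Until that time the iterates satisfy $\rho>0$ and $\tau\le\tau_0$. The probability that such an $r$ exists is at most
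$$C\sum_rd/N_r\le CdR^3/n\to0.$$
Otherwise (5.5) gives $L(\hat\beta,\beta)\le\theta^R+\sum_r\theta^{R-r}\xi_r$. The sum has expectation at most $C\sqrt{d/n}\sum_{j\ge0}(j+1)\theta^j$. For large $J$, $\theta^R\le n^{-1/2}$. ∎

**Proof of Theorem 3.2** Put $\eta_l=E\{h_l(G)|Z,W\}$ and $w_l=E\eta_l^2\le1$. Then $w_l=0$ for $1\le l<k$, and
$$E_{P_v}\{H_l(U)|Z,W\}=\eta_lv^{\otimes l}.\tag{5.6}$$
Let $\zeta=d^{c-1/2}$, so that $n\zeta^k\le d^{-\gamma/2}$. For independent uniform $v,v'$, the inner product $t=v^\top v'$ has density at most $C\sqrt d\,(1-t^2)^{(D-3)/2}$. For large $d$ it follows that
$$E\frac{1(|t|>\zeta)}{1-|t|}\le\exp(-d^{2c}/3).\tag{5.7}$$

(i) Let $\mathcal V$ be a set of directions with measure at least $\exp(-d^c)$. Let $E_{\mathcal V}$ denote averaging over $\mathcal V$, and put $P_{\mathcal V}=E_{\mathcal V}P_v$. Define
$$\Lambda=1+\sum_{l\ge k}\eta_l\langle E_{\mathcal V}v^{\otimes l},H_l(U)\rangle.$$
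By orthogonality and (5.7),
$$E_{P_0}(\Lambda-1)^2=E_{v,v'\in\mathcal V}\sum_{l\ge k}w_lt^l\le2\zeta^k+\exp(2d^c-d^{2c}/3)\le3\zeta^k.$$
By (5.6), $P_{\mathcal V}$ and $\Lambda P_0$ give the same integral to $f_1(Z,W)f_2(U)$ for bounded $f_1$ and polynomial $f_2$. Both integrals are continuous in $f_2$ for the Gaussian $L^2$ norm, because $U$ is standard normal under $P_{\mathcal V}$ and under $P_0$. Thus $P_{\mathcal V}=\Lambda P_0$. For a query $\varphi$ with $q_0=E_{P_0}\varphi$, we obtain
$$|E_{P_{\mathcal V}}\varphi-q_0|^2\le3\zeta^kq_0(1-q_0).\tag{5.8}$$

Let $q_v=E_{P_v}\varphi$. If $q_0$ is not a valid answer under $P_v$, then
$$q_0(1-q_0)\le q_v(1-q_v)+|q_v-q_0|<2n(q_v-q_0)^2.$$
Split these $v$ according to the sign of $q_v-q_0$. Since $n\zeta^k\to0$, (5.8) shows that each of the two sets has measure below $\exp(-d^c)$.

Fix the algorithm's random seed, and answer $q_0$ whenever this is valid. Except for a fraction $2\exp(-d^c/2)$ of directions $v$, the transcript equals the one obtained by always answering $q_0$. The output $b$ of that transcript does not depend on $v$. Hence $|b^\top\beta_v|\le|\rho|+o_P(1)$, which proves (i).

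(ii) Let $\Psi(t)$ be the power series $(1+\sum_{l\ge k}w_lt^l)^n$ truncated at degree $d^c$. Expand $\Phi$ in Hermite polynomials of $U_1,\ldots,U_n$. By (5.6) and the Cauchy–Schwarz inequality, the squared difference of means is at most $\{E\Psi(t)-1\}\mathrm{Var}_{P_0^n}\Phi$.

The coefficients of $\Psi$ are nonnegative. So $|\Psi(t)|\le(1+2\zeta^k)^n\to1$ for $|t|\le\zeta$, and $|\Psi(t)|\le\zeta^{-d^c}\Psi(\zeta)$ for $|t|\le1$. Together with (5.7), this gives $E\Psi(t)\le1+o(1)$. ∎

**Proof of Theorem 3.3** (i) Choose $k\ge1$ with $m_k\ne0$. With complete data, the Hermite addition formula gives
$$E\{Yh_{k-1}(Z)G\}=m_k\sqrt k\,\rho^{k-1}\tau.\tag{5.9}$$
This is nonzero for $\rho\ne0$, so the order is one. If $\rho=0$ and each $\mathcal Q_t$ is a single law, then $Z$ is independent of $(G,Y)$. The order is then the generative exponent.

(ii) Suppose that some law has order above $j$, and fix a value $z$ at which (4.1) holds. Let $m_*=E\{p\,m(T)|Z=z\}/E(p|Z=z)$. Then
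$$E[p\{m(T)-m_*\}Q(G)\,|\,Z=z]=0$$
for every polynomial $Q$ of degree at most $j$. The function $x\mapsto m(\rho z+\tau x)-m_*$ has at most $j$ zeros. Some such $Q$ therefore has the same sign as this function almost everywhere. For that $Q$ the expectation is positive, a contradiction.

(iii) A law in $\mathcal A_\rho$ is determined by $p$, which can be any function $\tfrac12(1+\pi_0)(1+\lambda u)$ with $|u(Z,G)|\le1$. If (4.1) holds with $k=K$, then $EF=-\lambda E\{u(z,G)F\}$ for almost every $z$. This gives (3.2) for those $z$, and for all $z$ by continuity.

Conversely, assume (3.2). Let $\mathcal L$ be the linear span of the variables $f(Z)h_l(G)$ and $f(Z)m(T)h_l(G)$, with $f$ bounded and $1\le l\le K$. Integrating (3.2) over $z$ shows that $F\mapsto-EF$ has norm at most $\lambda$ on $\mathcal L\subset L^1$. By the Hahn–Banach theorem, there is $u$ with $|u|\le1$ and $-EF=\lambda E(uF)$ on $\mathcal L$. The corresponding $p$ satisfies (4.1). ∎

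A similar duality underlies the agnostic learning lower bounds of Diakonikolas et al. (2021).

**Proof of Theorem 3.4** (i) The map $m\mapsto m_1=E\,Gm(G)$ is a nonzero continuous linear functional, so $\{m_1\ne0\}$ is open and dense. On this set, (5.9) with $k=1$ gives order one for every $\rho$.

(ii) Consider $F_0=Q_1(G)+\sin(\vartheta+\Omega G)Q_2(G)$, with $Q_1,Q_2$ as in (3.2) and $\|Q_1\|_2^2+\|Q_2\|_2^2=1$. By the Riemann–Lebesgue lemma, as $\Omega\to\infty$,
$$EF_0\to0,\qquad EF_0^2-\|Q_1\|_2^2-\tfrac12\|Q_2\|_2^2\to0.$$
The convergence is uniform in $\vartheta,Q_1,Q_2$, since the polynomials lie in a finite-dimensional space. Moreover $\|F_0\|_4\le C_K$, and Hölder's inequality gives $E|F_0|\ge\|F_0\|_2^3/\|F_0\|_4^2$. Since $\lambda>0$, we can fix $c_K\in(0,1)$ and $\Omega$ such that always
$$E|F_0|\ge c_K,\qquad|EF_0|\le\zeta:=\lambda c_K/4.$$

Take any $m^\circ\in\mathcal M$ and any small $\alpha>0$. By boundedness and uniform continuity, we may choose $\rho\in(\max(\rho_0,0),1)$ so that
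$$\sup_t\|m^\circ(t+\tau G)-m^\circ(t)\|_2\le\alpha\zeta/2.\tag{5.10}$$
Put $\omega=\Omega/\tau$, and let $m$ lie in the open ball of radius $\alpha\zeta/2$ about $m^\circ+\alpha\sin(\omega\,\cdot)$. For every $t$,
$$m(t+\tau G)=m^\circ(t)+\alpha\{\sin(\omega t+\Omega G)+e_t(G)\},\qquad\|e_t\|_2\le\zeta.$$
Take $t=\rho z$, absorb $m^\circ(t)Q_2$ into $Q_1$, and rescale. Every nonzero $F$ in (3.2) then takes the form $F_0+e_tQ_2$. Consequently
$$|EF|\le2\zeta=\lambda c_K/2\le\lambda(c_K-\zeta)\le\lambda E|F|.$$
By Theorem 3.3(iii), $\mathcal A_\rho$ contains a law of order above $K$ for every link in the ball. The ball lies within $2\alpha$ of $m^\circ$, so the union of these balls is open and dense. If $m^\circ$ is constant, (5.10) also holds at $\rho=0$, which proves the last claim. ∎

**Proof of Corollary 3.5** Intersect the open dense sets in Theorem 3.4, using $2K$ in place of $K$. Links satisfying (c) are dense in $\mathcal M$ by mollification, so they are dense in this intersection.

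Statement 1 follows from $E(YX)=m_1\beta$ and $E\|YX\|^2\le d$. Statement 2 follows from Theorem 3.1. Statement 3 follows from Theorem 3.2 with $k=2K+1$ and $\gamma=1/4$.

For the last claim, intersect the open dense sets of Theorem 3.4 over all $K$ and all $\pi_0=1-1/j$, $j\ge2$, and use monotonicity in $\pi_0$. The intersection is dense by Baire's theorem, since $\mathcal M$ is an open subset of a Banach space. ∎

## References

Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

Cui, X., Härdle, W. K. and Zhu, L. (2011). The EFM approach for single-index models. *Ann. Statist.* 39, 1658–1688.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

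Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

Diakonikolas, I., Kane, D. M. and Pittas, T. (2026). High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798.

Diakonikolas, I., Kane, D. M., Pittas, T. and Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *Proceedings of COLT*.

Ding, X. and Wang, Q. (2011). Fusion-refinement procedure for dimension reduction with missing response at random. *J. Amer. Statist. Assoc.* 106, 1193–1207.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* 64(2).

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 173–202. Birkhäuser.

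Verchand, K. A., Pensia, A., Haque, S. and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

Wang, Q., Zhang, T. and Härdle, W. K. (2016). An extended single-index model with missing response at random. *Scand. J. Statist.* 43, 1140–1152.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* 57, 135–143.
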